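\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\bm}{\boldsymbol}
\def\R{\mathbb{R}}
\def\calP{\mathcal{P}}
\def\Conv{\mathrm{Conv}}
\def\bfone{{\bm 1}}
\def\bfzero{{\bm 0}}
\def\bfa{{\bm a}}
\def\bfb{{\bm b}}
\def\bfc{{\bm c}}
\def\bfe{{\bm e}}
\def\bfg{{\bm g}}
\def\bfm{{\bm m}}
\def\bfo{{\bm o}}
\def\bfp{{\bm p}}
\def\bfq{{\bm q}}
\def\bfu{{\bm u}}
\def\bfv{{\bm v}}
\def\bfw{{\bm w}}
\def\bfx{{\bm x}}
\def\bfy{{\bm y}}
\def\bfz{{\bm z}}
\def\bflambda{\bm{\lambda}}
\def\bfpi{\bm{\pi}}

\begin{document}

\title{Simplex Frank-Wolfe: Lower Bounds and the Price of the Simplex Ball for Convex Optimization over Polytopes}
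\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Simplex Frank-Wolfe (SFW) method of Wang, Qi and Zhang minimizes a smooth, strongly convex function with condition number $\kappa$ over the unit simplex in $O(n^2\kappa\log(1/\epsilon))$ cheap iterations. Over a polytope with condition number $\eta$, the bound has a further factor $\eta^2$. We study how far these bounds can be lowered when $n$ and the condition numbers exceed fixed constants. First, both bounds are tight for all step sizes satisfying a fixed sufficient-decrease condition, whatever the radii of the simplex balls. Second, we construct a quadratic on the simplex that requires $\Omega(n^{3/2}\kappa\log(1/\epsilon))$ iterations for \emph{all} step sizes and radii, even if they are chosen with knowledge of the solution. Hence no tuning brings SFW to the $O(n\kappa\log(1/\epsilon))$ bound of Garber and Hazan. Third, over general polytopes with $\kappa\eta^2\ge n^2$ and worst-case Carath\'eodory representations, no step-size rule improves the order of the guaranteed linear rate. Finally, a simplex ball that has the iterate as a random vertex gives expected error $\epsilon$ in $O(n\eta^2\kappa\log(1/\epsilon))$ iterations, without sorting or searching for an away vertex.

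{\bf keywords:} Frank-Wolfe algorithm, simplex ball, linear convergence, lower bounds, step sizes, local linear optimization oracle
\end{abstract}

\section{Introduction}

Frank-Wolfe (FW) algorithms \cite{FW} replace projections by calls to a Linear Minimization Oracle (LMO); see \cite{Survey} for a survey. We consider the problem
\begin{equation}\label{problem}
\min\ f(\bfx)\qquad\mbox{s.t.}\quad \bfx\in\calP,
\end{equation}
where $\calP\subset\R^n$ is a polytope and $f$ is $L$-smooth and $\mu$-strongly convex. We write $\kappa=L/\mu$.

The work of an FW-type method is the number of iterations multiplied by the cost of one iteration. Wang, Qi and Zhang \cite{WQZ} made the second factor very small. Their Simplex Linear Minimization Oracle (SLMO) optimizes over a \emph{simplex ball}, a scaled copy of the unit simplex $S_n$ centered at the iterate. On $S_n$ it costs little more than an LMO. Their Simplex Frank-Wolfe (SFW) method needs $O(n^2\kappa\log(1/\epsilon))$ iterations on $S_n$, and $O(n^2\eta^2\kappa\log(1/\epsilon))$ iterations on a polytope with condition number $\eta$.

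Both bounds are $n$ times those of the earlier method of Garber and Hazan \cite{GH}, whose oracle is more expensive. We ask whether this factor comes from the analysis, from the step sizes, or from the simplex ball itself.

\subsection{Related Work}

Garber and Hazan \cite{GH} introduced Local Linear Optimization Oracles (LLOOs). An LLOO with parameter $\rho$ gives a method with $O(\rho^2\kappa\log(1/\epsilon))$ iterations. On $S_n$ their oracle has $\rho=O(\sqrt n)$, while SLMO has $\rho=n$. Away-step and pairwise FW also converge linearly \cite{LJ}. Since \cite{WQZ} appeared, the simplex ball has been carried over to the spectrahedron \cite{QWZ}. Garber \cite{Garber26} has obtained rates that depend on the dimension of the optimal face, using a face-constrained oracle. He also shows why the existing analyses of decomposition-based methods depend on $n$, but does not give a lower bound on their iterations.

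The classical lower bounds do not answer our question. The sparsity argument of \cite{Jaggi,Lan,GH} is exhausted after $n$ iterations. The zigzagging bound of Canon and Cullum \cite{CC} concerns the sublinear rate of the original FW method. The recent bounds of \cite{Halbey,GL} concern strongly convex sets. Moreover, ellipsoid-type methods solve \eqref{problem} with $O(n^2\log(1/\epsilon))$ LMO calls for fixed diameter and Lipschitz constant \cite{HWP}. A lower bound that is linear in $\kappa$ must therefore use the form of the iteration.

It should also allow unusual step sizes. Open-loop steps can make FW faster than exact line search \cite{WKP}. Occasional long steps accelerate gradient descent \cite{AP}, and the limits of that effect are studied in \cite{MC}. We know of no earlier lower bound for SFW beyond the sparsity bound.

\subsection{Lower Bounds and a Randomized Simplex Ball: New Results}

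All our hard instances are explicit quadratics. In this summary, $n$ and the condition numbers exceed fixed constants, which are given in the theorems.

Our first contribution concerns step sizes with sufficient decrease, such as line search and the short step. They need $\Omega(n^2\kappa\log(1/\epsilon))$ iterations on $S_n$ (Thm.~\ref{thm:armijo}) and $\Omega(n^2\eta^2\kappa\log(1/\epsilon))$ iterations on general polytopes (Cor.~\ref{cor:lift}). This holds for all radii. On $S_n$ it also holds for the refined method rSFW of \cite{WQZ} with such steps in a plain FW inner loop. On the hypercube, SFW with these steps and the representation used in \cite{WQZ} can be slower than the original FW method by a factor of order $n^2$ (Thm.~\ref{thm:cube}).

Our second and main contribution removes the restriction on the step sizes. We construct a quadratic on $S_n$ for which every sequence of step sizes and radii needs $\Omega(n^{3/2}\kappa\log(1/\epsilon))$ iterations (Thm.~\ref{thm:any}). The sequence may be chosen with full knowledge of $f$ and may increase $f$ arbitrarily. As $\epsilon\to0$, the bound holds from every non-optimal starting point.

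Our third contribution is the full order $n^2\eta^2\kappa$ for arbitrary step sizes over general polytopes (Thm.~\ref{thm:ratchet}). This result assumes $\kappa\eta^2\ge n^2$, the radii of SFW, and a worst-case choice of the Carath\'eodory representations, which \cite{WQZ} leaves free. It covers all runs that stay in a fixed sublevel set, and this is enough to exclude any better linear-rate guarantee.

Finally, we show how to save the factor $n$. If the iterate is a random vertex of the simplex ball, then $O(n\eta^2\kappa\log(1/\epsilon))$ iterations give expected error $\epsilon$ (Thm.~\ref{thm:random}). Under sufficient decrease, no placement of the ball gives a linear rate of better order (Thm.~\ref{thm:anyball}).

One gap remains. On the unit simplex, for step sizes without sufficient decrease, we only locate the exponent of $n$ between $3/2$ and $2$.

\subsection{Organization}

Section~\ref{sec:back} recalls SFW and the results that we use. Section~\ref{sec:simplex} proves the lower bounds on $S_n$, and Section~\ref{sec:poly} treats general polytopes. Section~\ref{sec:random} analyzes the randomized simplex ball, and Section~\ref{sec:concl} concludes. Two longer proofs are in the Appendix.

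\section{Notation and Background}\label{sec:back}

\subsection{Notation}

Vectors are bold, so $\bfx_k$ is an iterate and $x_i$ is a component of $\bfx$. Inequalities and minima of vectors are componentwise. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\mathbb B(\bfx,r)$ for the Euclidean ball, $\bfe_i$ for the unit vectors, $\bfone$ for the all-ones vector, and $[n]=\{1,\dots,n\}$. The unit simplex is $S_n=\{\bfx\ge\bfzero\mid\langle\bfone,\bfx\rangle=1\}$. The solution of \eqref{problem} is $\bfx^*$, its value is $f^*$, and $h_k:=f(\bfx_k)-f^*$. The letter $C$ denotes absolute positive constants.

\subsection{Step Sizes and Sufficient Decrease}

Let $\alpha\in(0,1/2]$. A step from $\bfx$ to $\bfx+\bfp$ has \emph{$\alpha$-sufficient decrease} if it satisfies the Armijo condition
\begin{equation}\label{armijo}
f(\bfx)-f(\bfx+\bfp)\ \ge\ -\alpha\langle\nabla f(\bfx),\bfp\rangle .
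\end{equation}
For $\bfp=\delta(\bfy-\bfx)$, the \emph{short step} is $\delta=\min\{1,\langle\nabla f(\bfx),\bfx-\bfy\rangle/(L\|\bfx-\bfy\|^2)\}$. The short step and all smaller steps satisfy \eqref{armijo} with $\alpha=1/2$. So does exact line search over $\delta\in[0,1]$ when $f$ is quadratic.

If $f$ is a convex quadratic with Hessian $H$, the left side of \eqref{armijo} equals $-\langle\nabla f(\bfx),\bfp\rangle-\frac12\langle\bfp,H\bfp\rangle$. Hence \eqref{armijo} implies $-\langle\nabla f(\bfx),\bfp\rangle\ge\frac12\langle\bfp,H\bfp\rangle$, and therefore
\begin{equation}\label{armijo2}
f(\bfx)-f(\bfx+\bfp)\ \ge\ \tfrac{\alpha}{2}\langle\bfp,H\bfp\rangle .
\end{equation}

\subsection{Quantities of a Polytope}

Let $\calP=\{\bfx\mid A_1\bfx=\bfb_1,\ A_2\bfx\le\bfb_2\}$, where the rows of $A_2$ have unit norm. Denote its vertices by $\bfv_i$ and its diameter by $D>0$. Let $\xi$ be the smallest positive slack of an inequality at a vertex. Let $\psi$ be the largest norm of a matrix formed by linearly independent rows of $A_2$. Following \cite{GH,WQZ}, the condition number of $\calP$ is $\eta=\psi D/\xi\ge1$. For $S_n$ and $[0,1]^n$ we have $\psi=\xi=1$, so $\eta=\sqrt2$ and $\eta=\sqrt n$, respectively.

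A \emph{representation} of $\bfx\in\calP$ is a vector $\bflambda$ of convex weights with $\bfx=\sum_i\lambda_i\bfv_i$. As in \cite{WQZ}, we require it to have at most $n+1$ nonzero entries. The next lemma comes from \cite[Lemmas 5.3--5.5]{GH}. In this form it appears in the proof of \cite[Lemma B.1]{WQZ}.

\begin{lemma}\label{lem:GH}
Let $\bfx,\bfy\in\calP$ and let $\bflambda$ represent $\bfx$. There are $\bfz\in\calP$ and $\Delta_i\in[0,\lambda_i]$ such that $\bfy=\bfx+\sum_i\Delta_i(\bfz-\bfv_i)$ and $\sum_i\Delta_i^2\le(\psi/\xi)^2\|\bfx-\bfy\|^2$.
\end{lemma}

\subsection{SLMO and SFW}

Let $\bflambda$ represent the iterate $\bfx$. Let $\bfv$ be the vertex returned by the LMO, so that $\bfv$ minimizes $\langle\nabla f(\bfx),\cdot\rangle$ over $\calP$. For a \emph{removal vector} $\bfzero\le\bfm\le\bflambda$ and a step size $\delta\in[0,1]$, consider the step
\begin{equation}\label{step}
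\bfy=\bfx+\sum_i m_i(\bfv-\bfv_i),\qquad \bfx_+=\bfx+\delta(\bfy-\bfx).
\end{equation}
We call it an \emph{SLMO step of radius $d$} if $\bfm=\min\{\bflambda,d\bfone\}$. In that case $\bfy$ is the output of \cite[Algs.~1 and 4]{WQZ}.

On $S_n$ we have $\bflambda=\bfx$, and the simplex ball of radius $d$ centered at $\bfx$ is
\[
S(\bfx,d)=\{\bfy\mid\langle\bfone,\bfy\rangle=1,\ \bfy\ge\bfx-d\bfone\}.
\]
The point $\bfy$ in \eqref{step} minimizes $\langle\nabla f(\bfx),\cdot\rangle$ over the \emph{region} $\{\bfy\in S_n\mid\bfy\ge\bfx-\bfm\}$. As $\bfm\neq\bfzero$ varies, the region ranges over all simplex balls that lie in $S_n$ and contain $\bfx$. For an SLMO step it equals $S_n\cap S(\bfx,d)$.

SFW \cite[Algs.~2 and 5]{WQZ} takes SLMO steps of radius $(\psi/\xi)\sqrt{2(f(\bfx_k)-B_k)/\mu}$, where the $B_k$ are nondecreasing lower bounds on $f^*$. Whenever this rule matters, we give the method the exact value $B_0=f^*$. The radius is then
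\begin{equation}\label{radius}
d_k=(\psi/\xi)\sqrt{2h_k/\mu}.
\end{equation}

\begin{theorem}[{\cite[Thms.~3.4 and 4.4]{WQZ}}]\label{thm:source}
Let $\rho=n$ for $S_n$ and $\rho=(n+1)\eta$ for a general polytope. With $B_0=f^*$, arbitrary representations, and line search, the short step or the constant step $1/(2\kappa\rho^2)$, SFW satisfies $h_k\le h_0\exp(-k/(4\kappa\rho^2))$.
\end{theorem}

Under \eqref{radius}, \cite[Lemmas 3.2 and 4.3]{WQZ} give $\langle\nabla f(\bfx_k),\bfx_k-\bfy\rangle\ge h_k$ and $\|\bfx_k-\bfy\|^2\le2\rho^2h_k/\mu$. The constant step is then at most the short step. Thus, on quadratics, all three rules of Thm.~\ref{thm:source} have $\frac12$-sufficient decrease.

\section{Lower Bounds on the Unit Simplex}\label{sec:simplex}

In this section $\calP=S_n$. We first treat step sizes with sufficient decrease and then arbitrary ones. Ties in the LMO may be broken in any way.

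\subsection{Step Sizes with Sufficient Decrease}

Given $\bfx^*$ and a unit vector $\bfu$, define
\begin{equation}\label{valley}
t=\langle\bfu,\bfx-\bfx^*\rangle,\qquad \bfw=\bfx-\bfx^*-t\bfu,\qquad f(\bfx)=\tfrac12t^2+\tfrac{\kappa}{2}\|\bfw\|^2 .
\end{equation}
This function has $\mu=1$, $L=\kappa$ and $f^*=0$. We track the quantity
\[
\Gamma(\bfx):=t^2-f(\bfx)=\tfrac12\big(t^2-\kappa\|\bfw\|^2\big)\le f(\bfx).
\]
The classical linear rate of Gu\'elat and Marcotte \cite{GM} rests on a lower bound for the cosine between the step and the negative gradient. The next lemma is a converse: if this cosine is worst in the direction $\bfu$, then progress stays slow.

\begin{lemma}\label{lem:valley}
Let $\kappa\ge32/\alpha^2$ and $\rho\ge2$, and let $\bfx$ satisfy $t>0$ and $\Gamma(\bfx)>0$. Let $\bfp$ be a step with $\alpha$-sufficient decrease. Put $\bfg=\nabla f(\bfx)$ and $\theta=\max\{0,-\langle\bfu,\bfp\rangle\}$, and suppose that
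\begin{equation}\label{angle}
\|\bfp\|\ge\rho\theta,\qquad -\langle\bfg,\bfp\rangle\ge\tfrac12\theta\|\bfg\| .
\end{equation}
Then $t$ remains positive at $\bfx+\bfp$, and $\Gamma(\bfx+\bfp)\ge\big(1-\frac{16}{\alpha\kappa\rho^2}\big)\Gamma(\bfx)>0$.
\end{lemma}

\begin{proof}
Let $\Delta=f(\bfx)-f(\bfx+\bfp)$. If $\theta>0$, then $\langle\bfp,H\bfp\rangle\ge\kappa(\|\bfp\|^2-\theta^2)\ge\frac12\kappa\rho^2\theta^2$. So in all cases \eqref{armijo2} gives
\[
\Delta\ge\tfrac14\alpha\kappa\rho^2\theta^2 .
\]
Since $\Delta\le f(\bfx)<t^2$, we get $\theta<t$. Hence $t$ remains positive and
\[
\Gamma(\bfx+\bfp)-\Gamma(\bfx)\ge\Delta-2t\theta .
\]
If $\kappa\|\bfw\|^2\ge t^2/2$, then $\|\bfg\|\ge\kappa\|\bfw\|\ge4t/\alpha$. By \eqref{armijo} and \eqref{angle} we have $\Delta\ge2t\theta$, so $\Gamma$ does not decrease. Otherwise $t^2\le4\Gamma(\bfx)$, and
\[
\Delta-2t\theta\ \ge\ \tfrac14\alpha\kappa\rho^2\theta^2-2t\theta\ \ge\ -\frac{4t^2}{\alpha\kappa\rho^2}\ \ge\ -\frac{16\,\Gamma(\bfx)}{\alpha\kappa\rho^2}.\qedhere
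\]
\end{proof}

\begin{theorem}\label{thm:armijo}
Let $n\ge5$ and $\kappa\ge32/\alpha^2$. There is a quadratic $f$ with $L/\mu=\kappa$ and the following property. Start at $\bfx_0=\bfone/n$ and take steps \eqref{step} on $S_n$ with $\alpha$-sufficient decrease. Suppose that at each iterate $\bfx$ the region is of one of these types:
\begin{enumerate}
\item[(1)] $S_n\cap S(\bfx,d)$, for an arbitrary radius $d$;
\item[(2)] a simplex ball containing $S_n\cap\mathbb B(\bfx,\|\bfx-\bfx^*\|)$;
\item[(3)] the intersection of $S_n$ with simplex balls that contain $\bfx^*$ and are centered at current or earlier iterates.
\end{enumerate}
Then, for all $k\ge0$,
\[
h_k\ \ge\ h_0\Big(1-\frac{64}{\alpha\kappa\, n(n-1)}\Big)^k .
\]
\end{theorem}

\begin{proof}
Use \eqref{valley} with
\[
\bfx^*=\big(\tfrac1{n-1},\dots,\tfrac1{n-1},0\big),\qquad \bfu=\nu(\bfe_n-\bfone/n),\qquad \nu=\sqrt{n/(n-1)} .
\]
For $\bfx\in S_n$ we have $t=\nu x_n$, $w_n=0$, and $x_l=\frac{1-x_n}{n-1}+w_l$ for $l<n$. At $\bfx_0$ we have $t>0$ and $\bfw=\bfzero$, so $\Gamma(\bfx_0)=h_0$. We show by induction that Lemma~\ref{lem:valley} applies to every step with $\rho=\frac12\sqrt{n(n-1)}$. Since $h_k\ge\Gamma(\bfx_k)$, this proves the theorem.

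Suppose that $t>0$ and $\Gamma>0$ at all iterates up to the current one, $\bfx$. At each of them $\|\bfw\|\le t/\sqrt\kappa\le x_n/5$. The gradient has zero sum and last entry $x_n>0$, so the LMO returns $\bfe_i$ with $i<n$. Thus the last coordinate has never increased. It follows that $x_n\le1/n$ and $x_l\ge\frac45x_n$ for all $l$.

We claim that
\begin{equation}\label{balanced}
m_l\ge m_n/2\qquad\mbox{for all }l<n .
\end{equation}
For type (1) this follows from $x_l\ge x_n/2$. For type (2), the region contains $\bfx-\frac12x_n(\bfe_l-\bfe_n)$, so $m_l\ge x_n/2\ge m_n/2$. For type (3), $m_l$ is the minimum of $x_l$ and the numbers $x_l-x'_l+d'$, taken over the balls $S(\bfx',d')$. The condition $\bfx^*\in S(\bfx',d')$ gives $d'\ge x'_n\ge x_n$. Also $x_l-x'_l\ge w_l-w'_l\ge-\frac25x'_n$. Hence $m_l\ge\frac35x_n$, and \eqref{balanced} is proved.

The step has $\theta=\nu\delta m_n$. By \eqref{balanced},
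\[
\|\bfp\|\ge p_i=\delta\sum_{l\ne i}m_l\ge\tfrac n2\delta m_n=\rho\theta .
\]
Since $\bfg=\sum_l(g_l-g_i)(\bfe_l-\bfone/n)$ and $g_l\ge g_i$, we have $\nu\|\bfg\|\le\sum_l(g_l-g_i)$. Therefore
\[
-\langle\bfg,\bfp\rangle=\delta\sum_lm_l(g_l-g_i)\ge\tfrac12\delta m_n\nu\|\bfg\|=\tfrac12\theta\|\bfg\| .
\]
This verifies \eqref{angle} and completes the induction.
\end{proof}

\begin{remark}
(Scope of Thm.~\ref{thm:armijo}) Type (1) shows that Thm.~\ref{thm:source} is tight on $S_n$ for all three of its rules. Type (3) describes the regions of rSFW \cite[Alg.~3 and proof of Thm.~3.5]{WQZ}, with $k$ counting inner iterations. We do not cover its open-loop rule $2/(j+1)$ or its away-step and pairwise inner loops. Type (2) bears on the search for other LLOOs proposed in \cite{WQZ}. Under sufficient decrease, moving or enlarging the simplex ball cannot help while it contains $S_n\cap\mathbb B(\bfx,\|\bfx-\bfx^*\|)$.
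\end{remark}

\subsection{Arbitrary Step Sizes}

The proof above uses \eqref{armijo} to keep the steps short. To dispense with it, we build an objective on which the LMO itself penalizes long steps.

Let $n\ge3001$ and $\kappa\ge2304$. Put
\[
N=\lfloor(n-1)/3\rfloor\ge1000,\qquad K=\kappa/256\ge9,\qquad\beta=N^{-1/2}.
\]
Write $\bfx=(\bfa,\bfb,\bfc,t,\bfo)$, where $\bfa,\bfb,\bfc\in\R^N$, $t\in\R$, and $\bfo$ holds the at most two remaining coordinates. Define
\[
\bfw=\bfa-\tfrac1N\bfone+2\bfb-\tfrac18\bfc,\qquad\tau=t-\beta\langle\bfone,\bfb+\bfc\rangle,
\]
\begin{equation}\label{hard}
f(\bfx)=\tfrac K2\|\bfw\|^2+\tfrac12\big(\|\bfb\|^2+\|\bfc\|^2+\tau^2+\|\bfo\|^2\big).
\end{equation}
The minimizer is $\bfx^*=(\bfone/N,\bfzero)$, and $f^*=0$. We call the $a_j$ \emph{inner} coordinates and all others \emph{outer} coordinates.

The idea is as follows. The outer coordinates must be driven to zero, and near $\bfx^*$ a step that moves mass $s$ lowers each of them by at most $s/N$. A long step towards $a_j$ makes $w_j$ large. The LMO then returns the vertex of $c_j$, and repairing $w_j$ through $c_j$ adds more outer mass than the long step removed. Longer steps become harmless once $b_j$ and $c_j$ are large. The term $\tau^2$ limits this, because an inner vertex is returned only if the average of $b_j+c_j$ is at most $3\beta$ times the largest outer coordinate.

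We now give a potential that makes this precise. Let $M(\bfx)$ be the largest outer coordinate and $\Sigma(\bfx)$ the sum of the outer coordinates. With $q=\lfloor N/100\rfloor$, set
\begin{equation}\label{potential}
\bfz=\bfw+\tfrac9K\bfb,\qquad Z(\bfx)=\max_{J\subseteq[N],\,|J|\le q}\ \sum_{l\in J}z_l,\qquad\Phi=M+\tfrac{10}{N}(\Sigma+Z).
\end{equation}
The empty set is allowed, so $Z\ge0$ and $\Phi\ge M$. The following lemma is proved in Appendix~\ref{app:A}.

\begin{lemma}\label{lem:potential}
Let $\bfx\in S_n$, and let $\bfx_+$ result from an SLMO step for \eqref{hard} with any radius and any step size in $[0,1]$.
\begin{enumerate}
\item[(1)] The function $f$ is $\frac1{16}$-strongly convex and $16K$-smooth.
\item[(2)] We have $\frac1{20N}\|\bfx-\bfx^*\|_\infty\le\Phi(\bfx)\le22\|\bfx-\bfx^*\|_\infty$.
\item[(3)] If $\|\bfx-\bfx^*\|_\infty\le\frac1{2N}$, then $\Phi(\bfx_+)\ge(1-\theta)\Phi(\bfx)$, where $\theta=\frac{54340}{N^{3/2}K}\le\frac12$.
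\item[(4)] If $\|\bfx_+-\bfx^*\|_\infty\le\frac1{12N}$, then $\|\bfx-\bfx^*\|_\infty\le\frac1{2N}$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{thm:any}
Let $n\ge3001$ and $\kappa\ge2304$. The quadratic \eqref{hard} has $L/\mu=\kappa$. For every $\bfx_0\in S_n\setminus\{\bfx^*\}$ there is $\gamma(\bfx_0)>0$ such that every sequence of SLMO steps from $\bfx_0$, with arbitrary radii and step sizes in $[0,1]$, satisfies
\[
h_k\ \ge\ \gamma(\bfx_0)\,h_0\exp\Big(-\frac{Ck}{n^{3/2}\kappa}\Big)\qquad\mbox{for all }k\ge0 .
\]
For a suitable $\bfx_0$, one can take $\gamma(\bfx_0)=10^{-4}$.
\end{theorem}

\begin{proof}
Let $t_0=1/(240N^2)$ and $k\ge1$. If $\|\bfx_k-\bfx^*\|_\infty>\frac1{12N}$, then $\Phi(\bfx_k)\ge t_0$ by Lemma~\ref{lem:potential}(2). Otherwise, parts (4) and (3) give $\Phi(\bfx_k)\ge(1-\theta)\Phi(\bfx_{k-1})$. By induction,
\[
\Phi(\bfx_k)\ge\min\{\Phi(\bfx_0),t_0\}(1-\theta)^k .
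\]
Parts (1) and (2) give $h_k\ge\Phi(\bfx_k)^2/(32\cdot22^2)$ and $\Phi(\bfx_0)>0$. Since $(1-\theta)^2\ge e^{-4\theta}$, the first claim follows.

For the second claim, take $\bfa=\frac{1-2t_0}{N}\bfone$, $\bfb=\frac{t_0}N\bfone$, $t=t_0$, and all other coordinates zero. Then $\bfw=\bfzero$, $\Phi(\bfx_0)\ge t_0$, and $h_0=\frac12t_0^2(\beta^2+(1-\beta)^2)\le\frac12t_0^2$. Hence $h_k\ge h_0e^{-4\theta k}/7744$.
\end{proof}

\begin{remark}
(Total computation) The gradient of \eqref{hard} costs $O(n)$ operations. With any tuning, SFW as implemented in \cite{WQZ} needs $\Omega(n^{5/2}\kappa\log(1/\epsilon))$ operations on this instance. The method of \cite{GH} needs $O(n^2\kappa\log n\log(1/\epsilon))$ operations, sorting included. This comparison is asymptotic, as we have not optimized the constants. Thm.~\ref{thm:any} also shows that long steps cannot improve the dependence of SFW on $\kappa$, in contrast with gradient descent \cite{AP}.
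\end{remark}

\section{Generalization to Other Polytopes}\label{sec:poly}

We first show that the factor $\eta^2$ is necessary. We then examine the hypercube, and finally return to arbitrary step sizes.

\subsection{The Condition Number of the Polytope}

Ill-conditioning can be moved from a quadratic objective into the polytope.

\begin{lemma}\label{lem:lift}
Let $\calP\subset\R^m$ and $f(\bfx)=\frac12\langle\bfx-\bfx^*,H(\bfx-\bfx^*)\rangle$, where $\mu I\preceq H\preceq\mu\kappa\omega^2I$ and $\kappa,\omega\ge1$. There are a polytope $\widetilde\calP\subset\R^{2m}$ with $\eta(\widetilde\calP)\le\sqrt2\,\omega\,\eta(\calP)$, a $\mu$-strongly convex and $\mu\kappa$-smooth quadratic $\widetilde f$, and a linear bijection from $\calP$ onto $\widetilde\calP$ that preserves objective values, the steps \eqref{step}, the condition \eqref{armijo} and the radii \eqref{radius}.
\end{lemma}

\begin{proof}
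Let $W=((H-\mu I)/(\mu\kappa))^{1/2}$, so that $\|W\|\le\omega$. Define
\[
\widetilde\calP=\{(\bfx,W\bfx)\mid\bfx\in\calP\},\qquad\widetilde f(\bfx,\bfx')=\tfrac\mu2\|\bfx-\bfx^*\|^2+\tfrac{\mu\kappa}2\|\bfx'-W\bfx^*\|^2 .
\]
Then $\widetilde f(\bfx,W\bfx)=f(\bfx)$. The map $\bfx\mapsto(\bfx,W\bfx)$ therefore preserves vertices, representations and directional derivatives. Only equality constraints have been added, so $\xi$ and $\psi$ are unchanged. The diameter grows by a factor of at most $\sqrt{1+\omega^2}\le\sqrt2\,\omega$.
\end{proof}

\begin{corollary}\label{cor:lift}
Let $n$ be even, $\kappa\ge1$ and $\bar\eta\ge2$. In each case below there are a polytope in $\R^n$ with $\eta\le\bar\eta$, a quadratic with $L/\mu=\kappa$, and a starting point, such that the bound holds for SLMO steps of arbitrary radii. Representations in these polytopes are unique.
\begin{enumerate}
\item[(1)] If $n\ge10$ and $\kappa\bar\eta^2\ge128/\alpha^2$, then all steps with $\alpha$-sufficient decrease give $h_k\ge h_0\exp(-Ck/(\alpha n^2\bar\eta^2\kappa))$.
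\item[(2)] If $n\ge6002$ and $\kappa\bar\eta^2\ge9216$, then all step sizes give $h_k\ge10^{-4}h_0\exp(-Ck/(n^{3/2}\bar\eta^2\kappa))$.
\end{enumerate}
\end{corollary}

\begin{proof}
Take the instances of Thms.~\ref{thm:armijo} and \ref{thm:any} on $S_{n/2}$ with condition number $\kappa\bar\eta^2/4$. Apply Lemma~\ref{lem:lift} with $\omega=\bar\eta/2$.
\end{proof}

\subsection{The Hypercube}

For $[0,1]^n$, Thm.~\ref{thm:source} gives $O(n^3\kappa\log(1/\epsilon))$ iterations. The representation used in \cite[App.~C.1]{WQZ} is obtained by sorting. If $x_1\le\dots\le x_n$, it uses the $n+1$ vertices with nondecreasing coordinates. Their weights are the consecutive differences of the list $0,x_1,\dots,x_n,1$.

\begin{theorem}\label{thm:cube}
Let $n\ge4$ and $\kappa\ge32/\alpha^2$. There are a quadratic on $[0,1]^n$ with $L/\mu=\kappa$ and a starting point such that SFW, with the sorted representation, the radii \eqref{radius} and $\alpha$-sufficient decrease, satisfies
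\[
h_k\ge h_0\Big(1-\frac{256}{\alpha\kappa\,n(n+1)^2}\Big)^k .
\]
On the same instance, the original FW method with line search satisfies $h_k\le h_0(1-\frac1{16\kappa n})^k$.
\end{theorem}

\begin{proof}
Use \eqref{valley} with $x_l^*=\frac14+\frac{l}{2(n+1)}$ and $\bfu=\bfe_1$. Start at $\bfx_0=\bfx^*+t_0\bfe_1$, where $t_0=\frac1{6(n+1)}$. Then $\Gamma(\bfx_0)=h_0$.

Since $f$ does not increase, $\|\bfx_k-\bfx^*\|\le\sqrt{2h_k}=d_k\le t_0$. The coordinates of $\bfx_k$ are therefore increasing, and all $n+1$ weights are at least $3t_0-2t_0\ge d_k$. So the same mass is removed from each of these vertices. Every step has the form $\bfp=s(\bfv-\bar\bfv)$, where $s\ge0$ and $\bar v_l=l/(n+1)$. In the notation of Lemma~\ref{lem:valley},
\[
\theta\le\frac s{n+1},\qquad-\langle\bfg,\bfp\rangle=s\sum_l|g_l|\,|v_l-\bar v_l|\ge\frac{s\|\bfg\|}{n+1},
\]
\[
\|\bfp\|\ge\frac s{\sqrt n}\sum_l\min\{\bar v_l,1-\bar v_l\}\ge\frac{s\sqrt n}4 .
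\]
The lemma applies to every step with $\rho=(n+1)\sqrt n/4$, which gives the lower bound.

The hypercube contains $\mathbb B(\bfx^*,1/4)$, so $\langle\bfg,\bfx_k-\bfv\rangle\ge\|\bfg\|/4\ge\sqrt{2h_k}/4$ at any iterate. As $D^2=n$, an FW step of size $\sqrt{2h_k}/(4\kappa n)\le1$ lowers $f$ by at least $h_k/(16\kappa n)$. Line search does at least as well.
\end{proof}

\subsection{A Tight Bound for Arbitrary Step Sizes}

Thm.~\ref{thm:source} holds for every choice of representations. When $\kappa\eta^2\ge n^2$, no step-size rule can improve its rate at this level of generality.

\begin{theorem}\label{thm:ratchet}
Let $n\ge810$ be even, $\kappa\ge1$, $\bar\eta\ge10$ and $\kappa\bar\eta^2\ge n^2$. There exist a polytope $\calP\subset\R^n$ with $\eta\le\bar\eta$, a quadratic $f$ with $L/\mu=\kappa$, a number $\epsilon_0>0$, a rule for choosing representations, and starting points $\bfx_0\ne\bfx^*$ arbitrarily close to $\bfx^*$, with the following property. For all step sizes in $[0,1]$, SFW with the radii \eqref{radius} satisfies
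\[
h_k\ \ge\ \frac{h_0}4\exp\Big(-\frac{Ck}{n^2\bar\eta^2\kappa}\Big)\qquad\mbox{whenever }h_0,\dots,h_{k-1}\le\epsilon_0 .
\]
Consequently, suppose that a step-size rule guarantees $h_k\le Ah_0e^{-k/T}$ for all $k$, all starting points and all representations, where $A$ may depend on $\calP$ and $f$. Then $T\ge n^2\bar\eta^2\kappa/C$.
\end{theorem}

The proof is in Appendix~\ref{app:B}. It uses two coordinates $t_1,t_2\ge0$ that must be driven to zero and that fall by only $O(s/n)$ when mass $s$ is moved. The representations make long steps move a third coordinate back and forth. This coordinate is coupled to $t_1-t_2$, so its motion makes the LMO raise $t_1$ or $t_2$, which cancels the gain of the long steps. The rule has one bit of memory, and its representations have affinely independent supports.

\section{A Randomized Simplex Ball}\label{sec:random}

Thm.~\ref{thm:armijo} suggests giving up the requirement that the ball contain a neighborhood of the iterate. SLMO removes mass from all active vertices at once. Alg.~\ref{alg:random} samples one of them and takes $\bfm=\lambda_j\bfe_j$. On $S_n$, the region is then a simplex ball that has the iterate as its $j$th vertex.

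This is the pairwise step of \cite{LJ} with a random away vertex. Random choices of this kind appear in coordinate descent with a coupling constraint \cite{NP} and in Garber's method for the spectrahedron \cite{Garber25}. Here the randomization removes exactly one factor $n+1$ from the polytope bound of Thm.~\ref{thm:source}.

\begin{algorithm}[H]
\caption{Frank-Wolfe with a randomized simplex ball}\label{alg:random}
\begin{algorithmic}[1]
\FOR{$k=0,1,\dots$}
\STATE Choose a representation $\bflambda$ of $\bfx_k$, and let $I$ be its support.
\STATE Compute the LMO vertex $\bfv$ for $\nabla f(\bfx_k)$.
\STATE Draw $j$ uniformly from $I$ and set $\bfy\gets\bfx_k+\lambda_j(\bfv-\bfv_j)$.
\STATE Set $\bfx_{k+1}\gets\bfx_k+\delta(\bfy-\bfx_k)$, using line search or the short step.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Given the gradient and the representation, an iteration with the short step costs one LMO call and $O(n)$ further operations. The method does not use $\mu$, $\eta$ or a lower bound on $f^*$.

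\begin{theorem}\label{thm:random}
For every polytope and every $L$-smooth, $\mu$-strongly convex $f$, Alg.~\ref{alg:random} satisfies
\[
\mathbb E\,h_k\le h_0\Big(1-\frac1{4(n+1)\eta^2\kappa}\Big)^k .
\]
\end{theorem}

\begin{proof}
Condition on $\bfx_k$ and $\bflambda$. Let $r_j=\langle\nabla f(\bfx_k),\bfv_j-\bfv\rangle$, and apply Lemma~\ref{lem:GH} to $\bfx_k$ and $\bfx^*$. Convexity, the choice of $\bfv$, and the inequality $\|\bfx_k-\bfx^*\|^2\le2h_k/\mu$ give
\[
\sum_{j\in I}\Delta_jr_j\ge\langle\nabla f(\bfx_k),\bfx_k-\bfx^*\rangle\ge h_k,\qquad\frac{LD^2}2\sum_{j\in I}\Delta_j^2\le\kappa\eta^2h_k .
\]
Put $\gamma=1/(2\kappa\eta^2)\le1$. If $j$ is drawn, the step size $\gamma\Delta_j/\lambda_j$ lies in $[0,1]$. Both rules do at least as well as the smoothness bound at this step size, so
\[
h_{k+1}\le h_k-\gamma\Delta_jr_j+\tfrac12LD^2\gamma^2\Delta_j^2 .
\]
Averaging over $j\in I$, the expected decrease is at least $(\gamma-\gamma^2\kappa\eta^2)h_k/|I|=h_k/(4|I|\eta^2\kappa)$. Since $|I|\le n+1$, the theorem follows.
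\end{proof}

The remaining factor $n$ cannot be removed by another choice of the ball, as long as the steps have sufficient decrease.

\begin{theorem}\label{thm:anyball}
Let $n\ge8$ be even and $\kappa\ge1$. There are a quadratic on $S_n$ with $L/\mu=\kappa$ and a starting point such that every sequence of steps \eqref{step}, with arbitrary removal vectors and $\alpha$-sufficient decrease, needs at least $\alpha\kappa n/32$ iterations to reach $h_k\le h_0/4$.
\end{theorem}

\begin{proof}
Use \eqref{valley} with $\bfx^*=\bfone/n$ and $u_l=(-1)^l/\sqrt n$. Start at $\bfx_0=\bfx^*+t_0\bfu$, where $t_0=1/\sqrt n$. A step $\bfp$ has zero sum and at most one positive entry, so $\|\bfp\|_1\le2\|\bfp\|$. Thus $\langle\bfu,\bfp\rangle^2\le4\|\bfp\|^2/n\le\|\bfp\|^2/2$, and
\[
\langle\bfp,H\bfp\rangle\ge\tfrac\kappa2\|\bfp\|^2\ge\tfrac{\kappa n}8\langle\bfu,\bfp\rangle^2 .
\]
By \eqref{armijo2}, the sum of $\langle\bfu,\bfp\rangle^2$ over all steps is at most $16h_0/(\alpha\kappa n)=8t_0^2/(\alpha\kappa n)$. If $h_k\le h_0/4$, then $t$ has fallen by at least $t_0/2$. The Cauchy--Schwarz inequality gives $t_0^2/4\le8kt_0^2/(\alpha\kappa n)$.
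\end{proof}

By Lemma~\ref{lem:lift}, this bound becomes $\Omega(\alpha n\eta^2\kappa)$ over general polytopes. It concerns only the first reduction of the error by a factor of four. Within this class of methods, that suffices to exclude a guarantee $\mathbb E\,h_k\le Ch_0e^{-k/T}$ with $T$ of smaller order than in Thm.~\ref{thm:random}.

\section{Conclusion}\label{sec:concl}

The iteration bounds of \cite{WQZ} for SFW are tight under sufficient decrease. Over general polytopes with $\kappa\eta^2\ge n^2$ and worst-case representations, their rate cannot be improved by any step-size rule. On the unit simplex, arbitrary step sizes and radii can save at most a factor of order $\sqrt n$, and they cannot improve the dependence on $\kappa$. The full factor $n$ is saved, in expectation, by placing the iterate at a random vertex of the simplex ball.

We do not know whether some step-size rule attains $O(n^{3/2}\kappa\log(1/\epsilon))$ iterations on the unit simplex. We also do not know whether Thm.~\ref{thm:ratchet} remains true for the best choice of representations. For that case, Cor.~\ref{cor:lift}(2) gives the exponent $3/2$.

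\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{lem:potential}}\label{app:A}

\subsection{When the LMO Returns an Inner Vertex}

Note that $N/200\le q\le N/100$ and $\beta\le1/2$. The partial derivatives of \eqref{hard} include
\[
\partial_{a_j}f=Kw_j,\quad\partial_{b_j}f=2Kw_j+b_j-\beta\tau,\quad\partial_{c_j}f=-\tfrac K8w_j+c_j-\beta\tau,\quad\partial_tf=\tau .
\]

\begin{lemma}\label{lem:select}
Suppose that $\partial_{a_j}f$ is a smallest partial derivative at $\bfx\in S_n$. Then $w_j\ge-M$. Moreover, there is a set $J\ni j$ with $|J|\le q$ and
\[
\sum_{l\in J}z_l\ge Z-5434\,\beta M/K .
\]
\end{lemma}

\begin{proof}
The inequality $\partial_{a_j}f\le\partial_{b_j}f$ reads $Kw_j\ge-b_j+\beta\tau$. Together with $Kw_j\le\partial_tf=\tau$, it gives $(1-\beta)\tau\ge-M$. Hence $\tau\ge-2M$, and
\begin{equation}\label{A1}
Kw_j\ge-b_j-2\beta M,\qquad\langle\bfone,\bfb+\bfc\rangle=(t-\tau)/\beta\le3M/\beta .
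\end{equation}
In particular $w_j\ge-M$ and $Kz_j\ge8b_j-2\beta M$. For any $l$, the inequality $\partial_{a_j}f\le\partial_{c_l}f$ gives
\[
Kw_l\le8(c_l-\beta\tau-Kw_j)\le8c_l+8b_j+32\beta M .
\]
Therefore
\begin{equation}\label{A2}
K(z_l-z_j)\le9(b_l+c_l)+34\beta M .
\end{equation}

Let $J^*$ attain the maximum in \eqref{potential}. If $j\in J^*$, take $J=J^*$. If $j\notin J^*$ and $|J^*|<q$, add $j$ to $J^*$ and use $z_j\ge-2\beta M/K$. In the remaining case $|J^*|=q$, so by \eqref{A1} some $l\in J^*$ has
\[
b_l+c_l\le3M/(\beta q)\le600\beta M .
\]
Replace this $l$ by $j$ and apply \eqref{A2}.
\end{proof}

\subsection{Proof of the Four Statements}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
(1) The linear map $\bfx-\bfx^*\mapsto(\bfw,\bfb,\bfc,\tau,\bfo)$ has the form $I+E$. The matrix $E$ reads only $(\bfb,\bfc)$ and writes only into the positions of $(\bfa,t)$. Thus $E^2=0$ and $(I+E)^{-1}=I-E$. Since $\|E\|^2\le4+\frac1{64}+2<9$, the singular values of $I+E$ lie in $[\frac14,4]$. The claim follows.

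(2) Let $e=\|\bfx-\bfx^*\|_\infty$. We have
\[
z_l=a_l-\tfrac1N+(2+\tfrac9K)b_l-\tfrac18c_l,\qquad 2+\tfrac9K\le3 .
\]
So $z_l\le4e$ and $Z\le0.04Ne$. Also $M\le e$ and $\Sigma\le(2N+3)e$. Together these give $\Phi\le22e$.

The entries of $\bfx-\bfx^*$ sum to zero, so $e$ is at most the sum of the positive entries. Moreover $a_l-\frac1N\le z_l+\frac18c_l$ and $\sum_l\max\{z_l,0\}\le(N/q)Z$. Hence $e\le\frac98\Sigma+200Z\le20N\Phi$.

For (3) and (4), let $\bfe_i$ be the LMO vertex and write the step as
\[
\bfx_+=\bfx-\bfm'+s\bfe_i,\qquad\bfm'=\delta\min\{\bfx,d\bfone\},\qquad s=\langle\bfone,\bfm'\rangle .
\]

(3) The inner coordinates lie in $[\frac1{2N},\frac3{2N}]$, and the outer ones are at most $\frac1{2N}$. Let $\underline m$ be the smallest inner entry of $\bfm'$, so that $\underline m\le s/N$. Every inner entry of $\bfm'$ is at most $3\underline m$, and every outer entry is at most $\underline m$. Subtracting $\bfm'$ therefore has the following effects:
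\begin{itemize}
\item $M$ falls by at most $s/N$;
\item $\Sigma$ falls by at most $\frac{2N+3}{3N+3}s\le0.7s$;
\item each $z_l$ falls by at most $6s/N$, so a sum of at most $q$ of them falls by at most $0.06s$.
\end{itemize}
Now add $s\bfe_i$, which does not lower $M$. If $i$ is outer, then $\Sigma$ rises by $s$ and $Z$ falls by at most $s/8$. Over the whole step, $\Sigma+Z$ changes by at least
\[
(1-0.7-0.06-0.125)s\ge s/10 .
\]
If $i$ is the coordinate $a_j$, then $z_j$ rises by $s$. We bound $Z(\bfx_+)$ from below using the set $J$ of Lemma~\ref{lem:select}. Over the whole step, $\Sigma+Z$ changes by at least
\[
(1-0.7-0.06)s-5434\beta M/K\ge s/10-5434\beta M/K .
\]
In both cases, with $M=M(\bfx)\le\Phi(\bfx)$,
\[
\Phi(\bfx_+)-\Phi(\bfx)\ge-\frac sN+\frac{10}N\Big(\frac s{10}-\frac{5434\beta M}K\Big)=-\theta M\ge-\theta\Phi(\bfx).
\]

(4) Let $e=\|\bfx_+-\bfx^*\|_\infty\le\frac1{12N}$ and $s'=s-m'_i$. Coordinate $i$ rises by $s'$, and $\|\bfx_+-\bfx\|_\infty=s'$. It suffices to prove $s'\le5e$. If $i$ is outer, then $s'$ is at most the $i$th coordinate of $\bfx_+$, which is at most $e$.

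Suppose that $i$ is the coordinate $a_j$. All other coordinates are transformed by the nondecreasing map $\zeta\mapsto\zeta-\delta\min\{\zeta,d\}$. After the step, each $a_l$ with $l\ne j$ strictly exceeds each outer coordinate, so the same was true before the step. Every outer entry of $\bfm'$ is thus at most $s'/(N-1)$, and $M(\bfx)\le e+s'/(N-1)$. By Lemma~\ref{lem:select},
\[
-M(\bfx)\le w_j\le a_j-\tfrac1N+2M(\bfx)\le e-s'+2M(\bfx).
\]
Hence $s'\le4e+3s'/(N-1)$, which gives $s'\le5e$.
\end{proof}

\section{Proof of Theorem \ref{thm:ratchet}}\label{app:B}

\subsection{The Instance}

Put $N=n/2-5\ge400$, $K=\kappa\bar\eta^2/1600$ and $\beta=80/N\le1/5$. The assumption $\kappa\bar\eta^2\ge n^2$ implies $K\ge2/\beta^2$. Let
\[
Q=\Conv\{(\pm2,0),(\pm1,\pm2)\}\supseteq[-1,1]^2,\qquad\calP_0=[0,1]^2\times Q\times S_{N+1}\subset\R^{n/2}.
\]
Write $\bfx=(t_1,t_2,w,r,\bfpi)$, where $(w,r)\in Q$ and $\bfpi=(\pi_0,\dots,\pi_N)$.

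The hexagon $Q$ is given by $|r|\le2$ and $2|w|+|r|\le4$. Its positive normalized slacks at vertices are at least $4/\sqrt5$, so $\xi(\calP_0)=1$. Linearly independent inequality rows of $\calP_0$ are mutually orthogonal, except for at most one pair coming from $Q$. So $\psi(\calP_0)\le\sqrt2$. Finally $D(\calP_0)^2=2+20+2$, and hence $\eta(\calP_0)\le\sqrt{48}$.

Let $\bfpi^*=(\frac78,\frac1{8N},\dots,\frac1{8N})$, $\tau=t_1+t_2$ and $\ell=t_1-t_2+\beta r$. Define
\[
f(\bfx)=\tfrac12\big(\tau^2+r^2+\|\bfpi-\bfpi^*\|^2\big)+\tfrac K2\big(\ell^2+w^2\big).
\]
The minimizer is $\bfx^*=(0,0,0,0,\bfpi^*)$, and
\[
\partial_{t_1}f=\tau+K\ell,\qquad\partial_{t_2}f=\tau-K\ell,\qquad\partial_wf=Kw,\qquad\partial_rf=r+\beta K\ell .
\]
The map $\bfx-\bfx^*\mapsto(\tau,\ell,w,r,\bfpi-\bfpi^*)$ has singular values in $[1-\beta,\sqrt2+\beta]\subset[\frac12,2]$. So the Hessian satisfies $\frac14I\preceq H\preceq4KI$. Lemma~\ref{lem:lift} with $\omega=\bar\eta/10$ gives an instance in $\R^n$ with $L/\mu=\kappa$ and $\eta\le\bar\eta$. It therefore suffices to prove the bound for $(\calP_0,f)$.

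Choose $\epsilon_0>0$ so small that $h_k\le\epsilon_0$ implies
\begin{equation}\label{B1}
\|\bfx_k-\bfx^*\|_\infty\le\tfrac1{16N},\qquad d_k\le\tfrac1{16N}.
\end{equation}
At iterates with $h_k>\epsilon_0$, any affinely independent representation may be used.

\subsection{The Representations}

Fix any deterministic tie-breaking for the LMO. The rule keeps a sign $\sigma\in\{\pm1\}$, initially $+1$. Let $\bfx$ be an iterate with $f(\bfx)\le\epsilon_0$, and let $\bfv$ be its LMO vertex.

Call the iterate \emph{free} if both $t$-coordinates of $\bfv$ are zero. In that case $\partial_{t_1}f\ge0$ and $\partial_{t_2}f\ge0$. At a free iterate, the rule first reverses $\sigma$ if $\sigma r>\beta\tau$. After this update, every free iterate satisfies
\begin{equation}\label{B2}
K|\ell|\le\tau,\qquad\sigma r\le\beta\tau .
\end{equation}

Let $\bfv_Q$ be the $Q$-part of $\bfv$, and let $\chi\in\{\pm1\}$ be the sign of its first coordinate. Choose a vertex $\bfq$ of $Q$ as follows:
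\begin{equation}\label{B3}
\begin{array}{c|ccc}
\bfv_Q&(2\chi,0)&(\chi,2\sigma)&(\chi,-2\sigma)\\ \hline
\bfq&(\chi,-2\sigma)&(\chi,-2\sigma)&(-\chi,-2\sigma)\\
\bfv_Q-\bfq&(\chi,2\sigma)&(0,4\sigma)&(2\chi,0)
\end{array}
\end{equation}
We call the last column the \emph{backward} case.

For $j\in[N]$, give the weight $\pi_j$ to the vertex $(0,0,\bfq,\bfe_j)$. The remaining weight $\pi_0$ must represent the point
\[
\Big(\frac{t_1}{\pi_0},\ \frac{t_2}{\pi_0},\ \frac{(w,r)-(1-\pi_0)\bfq}{\pi_0},\ \bfe_0\Big).
\]
By \eqref{B1} we have $\pi_0\ge3/4$, and this point lies in $[0,1]^2\times[-1,1]^2\times\{\bfe_0\}$. Represent it by at most five affinely independent vertices of the four-dimensional face $[0,1]^2\times Q\times\{\bfe_0\}$. This gives a representation of $\bfx$ by at most $N+5$ affinely independent vertices.

\subsection{The Potential}

Define
\begin{align}
\Psi&=(1+\tfrac\sigma2)t_1+(1-\tfrac\sigma2)t_2+\tfrac\beta4(\sigma r+|w|)\label{B4}\\
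&=\tau+\tfrac\sigma2\ell-\tfrac\beta4\sigma r+\tfrac\beta4|w| .\label{B5}
\end{align}

\begin{lemma}\label{lem:ratchet}
Suppose that $f(\bfx)\le\epsilon_0$ and $\Psi>0$. For any step size, the update of $\sigma$ followed by the SFW step multiplies $\Psi$ by at least $1-4\beta^2/K$.
\end{lemma}

\begin{proof}
A reversal happens only when $K|\ell|\le\tau$ and $\sigma r>\beta\tau$. By \eqref{B5}, it changes $\Psi$ by
\[
-\sigma\ell+\tfrac\beta2\sigma r\ge\big(\tfrac{\beta^2}2-\tfrac1K\big)\tau\ge0 .
\]
It remains to consider the step, with $\sigma$ already updated.

Let $s=\delta\sum_im_i$ be the mass moved. Let $s'$ be the part of it that is removed from the at most five vertices with $\bfpi=\bfe_0$. By \eqref{B1}, each of the other $N$ weights is at least the radius $d$. Hence $s\ge N\delta d$ and $s'\le5\delta d\le5s/N\le s/80$.

The removal lowers each of $t_1,t_2$ by at most $s'$. So the first two terms of \eqref{B4} together change by at least $-2s'$ if the iterate is free, and by at least $s/2-2s'$ otherwise.

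The pair $(w,r)$ changes by $s(\bfv_Q-\bfq)$, up to an error of at most $4s'$ in each coordinate. In the first two cases of \eqref{B3}, the quantity $\sigma r+|w|$ therefore rises by at least $s-8s'\ge s/2$. In the backward case it changes by at least $|w+2\chi s|-|w|-8s'$, which is at least $\max\{-3s,\ s/2-2|w|\}$.

If the iterate is not free, then $\Psi$ changes by at least $s/2-s/40-\frac34\beta s\ge0$. If it is free and the case is not backward, then $\Psi$ changes by at least $-10s/N+\beta s/8=0$.

Suppose finally that the iterate is free and the case is backward. The same computation shows that $\Psi$ falls by at most $\beta|w|/2$. The LMO chose $(\chi,-2\sigma)$ over both $(\pm2,0)$, so
\[
\chi Kw-2\sigma\,\partial_rf\le-2K|w| .
\]
With \eqref{B2}, this gives $K|w|\le2\sigma(r+\beta K\ell)\le4\beta\tau$. So $\Psi$ falls by at most $2\beta^2\tau/K$. By \eqref{B2} and \eqref{B5}, we have $\Psi\ge(1-\frac1{2K}-\frac{\beta^2}4)\tau\ge\tau/2$. This proves the lemma.
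\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratchet}]
Start at $\bfx_0=(\zeta/2,\zeta/2,0,0,\bfpi^*)$ for any small $\zeta>0$. Then $\Psi=\zeta$ and $h_0=\zeta^2/2$. By \eqref{B5}, at every point $\Psi\le\tau+|\ell|+|r|+|w|\le\sqrt{8f(\bfx)}$. If $h_0,\dots,h_{k-1}\le\epsilon_0$, Lemma~\ref{lem:ratchet} gives
\[
h_k\ge\frac{h_0}4\Big(1-\frac{4\beta^2}K\Big)^{2k}\ge\frac{h_0}4\exp\Big(-\frac{16\beta^2k}K\Big),
\]
where we used $4\beta^2/K\le1/2$. Since $16\beta^2/K\le C/(n^2\bar\eta^2\kappa)$, the first claim follows.

For the second claim, choose $\zeta$ so small that $Ah_0\le\epsilon_0$. The guarantee then keeps $h_k\le\epsilon_0$ for all $k$, so the lower bound holds for all $k$. Letting $k\to\infty$ gives $T\ge n^2\bar\eta^2\kappa/C$.
\end{proof}

\end{document}
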